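# A short convergence proof for a Tseng-type self-adaptive algorithm for variational inequalities and fixed point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of a theorem of Yao, Shahzad and Yao. Let $f$ be pseudomonotone and $g$ pseudocontractive, both Lipschitz continuous on a real Hilbert space, and let $f$ satisfy their property (F), a weakening of sequential weak continuity. The theorem states that, under explicit bounds on the parameters, their algorithm converges weakly to a common solution of the variational inequality for $f$ and the fixed point problem for $g$, provided one exists. Our proof rewrites the fixed point step in the form of a relaxed Tseng step, so that one elementary identity controls the whole iteration.

*2010 Mathematics Subject Classification.* 47J25, 65K10, 90C99.

*Key words and phrases.* Variational inequality, fixed point, pseudomonotone operator, pseudocontractive operator, Tseng-type algorithm, Ishikawa iteration.

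## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, and $f,g:H\to H$ are two operators. We write $Sol(f,C)$ for the set of solutions of the variational inequality

$$\text{find } q\in C \text{ such that } \langle f(q),x-q\rangle\ge 0,\quad \forall x\in C, \tag{1.1}$$

and $Fix(g)$ for the set of fixed points of $g$. The problem is to approximate a point of $\Gamma:=Sol(f,C)\cap Fix(g)$.

Korpelevich's extragradient method [7] for (1.1) uses two projections per iteration. For pseudomonotone Lipschitz $f$, its weak convergence was proved by Ceng, Teboulle and Yao [4] under sequential weak-to-strong continuity, and by Vuong [13] under sequential weak continuity. Tseng [12] replaced the second projection by an explicit correction:

$$w_n=proj_C[u_n-\tau_nf(u_n)],\qquad u_{n+1}=w_n+\tau_n[f(u_n)-f(w_n)]. \tag{1.2}$$

Boţ, Csetnek and Vuong [2] treated relaxed and self-adaptive versions of (1.2) under Vuong's assumptions on $f$. For a Lipschitz pseudocontraction $g$, the classical method is that of Ishikawa [6]:

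$$u_{n+1}=(1-\gamma_n)u_n+\gamma_ng[(1-\mu_n)u_n+\mu_ng(u_n)]. \tag{1.3}$$

Yao, Shahzad and Yao [15] alternated (1.3) with a relaxed self-adaptive form of (1.2), and weakened sequential weak continuity to the property (F) recalled in Section 3. Their convergence proof analyses the two steps by separate computations. It also imports four lemmas: an inequality for (1.3), the demiclosedness principle for pseudocontractions [16], Minty's lemma and Opial's lemma. Substituting the estimates of [2] and [6] would shorten that proof, but would still leave two separate computations.

The purpose of this paper is to prove the full theorem of [15] with one computation and without quoting any of these lemmas. The key observation is that (1.3) has the same form as a relaxed step of (1.2), with the correction applied to $-g$ and with relaxation parameter $\gamma_n/\mu_n$. We know of no earlier use of this observation. It lets a single expansion of the norm give both descent estimates. That expansion is the one behind the hybrid proximal extragradient method of Solodov and Svaiter [11], who showed that their framework contains Tseng's method; see [1] for an under-relaxed version. To identify weak cluster points we use Vuong's idea [13] of perturbing the test point, with a perturbation that can be read off from the descent argument. Remark 3.3 gives a detailed comparison.

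## 2. Preliminaries

Strong and weak convergence are denoted by $\to$ and $\rightharpoonup$. An operator $T:H\to H$ is called

- *monotone* if $\langle T(x)-T(y),x-y\rangle\ge0$ for all $x,y\in H$;
- *pseudomonotone* if, for all $x,y\in H$, $\langle T(y),x-y\rangle\ge0$ implies $\langle T(x),x-y\rangle\ge0$;
- *$L$-Lipschitz continuous*, where $L>0$, if $\|T(x)-T(y)\|\le L\|x-y\|$ for all $x,y\in H$;
- *pseudocontractive* if $\|T(x)-T(y)\|^2\le\|x-y\|^2+\|(I-T)x-(I-T)y\|^2$ for all $x,y\in H$.

Expanding the last square shows that $T$ is pseudocontractive exactly when $I-T$ is monotone [3].

We use three basic facts about $H$. Bounded sequences have weakly convergent subsequences, $C$ is weakly closed, and the metric projection satisfies

$$\langle y-proj_C[y],\,proj_C[y]-x\rangle\ge0,\quad\forall y\in H,\ x\in C. \tag{2.4}$$

The first lemma is the estimate of [11] in the form we need. The second is Minty's argument [9].

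**Lemma 2.1.** *Let $x,y,z,p\in H$, $\lambda\in[0,1]$ and $\sigma,\eta\ge0$. If*

$$\|z-y\|\le\sigma\|x-y\|\quad\text{and}\quad\langle x-z,y-p\rangle\ge-\eta\|x-y\|^2,$$

*then*

$$\|(1-\lambda)x+\lambda z-p\|^2\le\|x-p\|^2-\lambda(1-2\eta-\sigma^2)\|x-y\|^2.$$

*Proof.* Expanding both squares on the left about $y$ gives

$$\|z-p\|^2-\|x-p\|^2=\|z-y\|^2-\|x-y\|^2-2\langle x-z,y-p\rangle\le-(1-2\eta-\sigma^2)\|x-y\|^2.$$

The claim follows from the convexity of $\|\cdot-p\|^2$. □

**Lemma 2.2.** *Let $K\subset H$ be convex, $q\in K$, and $T:H\to H$ continuous. If $\langle T(x),x-q\rangle\ge0$ for all $x\in K$, then $\langle T(q),x-q\rangle\ge0$ for all $x\in K$.*

*Proof.* Apply the hypothesis at $q+s(x-q)$ with $s\in(0,1]$, divide by $s$, and let $s\to0$. □

## 3. Main results

We first state the algorithm of [15]. Its parameters are $\alpha\in(0,1]$, $\delta\in(0,1)$ and sequences $\{\gamma_n\},\{\mu_n\}\subset(0,1)$. The iterates may leave $C$, so the hypotheses on $f$ and $g$ refer to all of $H$.

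**Algorithm 3.1.** Choose $u_0\in H$ and $\tau_0>0$. For $n=0,1,\dots$, perform the following steps.

Step 1. (Fixed point step)

$$v_n=(1-\gamma_n)u_n+\gamma_ng[(1-\mu_n)u_n+\mu_ng(u_n)].$$

Step 2. (Tseng-type step)

$$w_n=proj_C[v_n-\tau_nf(v_n)],\qquad u_{n+1}=(1-\alpha)v_n+\alpha w_n+\alpha\tau_n[f(v_n)-f(w_n)].$$

Step 3. (Self-adaptive step)

$$\tau_{n+1}=\begin{cases}\min\Big\{\tau_n,\dfrac{\delta\|v_n-w_n\|}{\|f(v_n)-f(w_n)\|}\Big\},&\text{if }f(v_n)\ne f(w_n),\\[2mm] \tau_n,&\text{otherwise.}\end{cases}$$

**Remark 3.1** (cf. [2]). Let $f$ be $\kappa$-Lipschitz continuous. Then $\{\tau_n\}$ is nonincreasing and bounded below by $\min\{\tau_0,\delta/\kappa\}$, so it has a positive limit. Hence $\sigma_n:=\delta\tau_n/\tau_{n+1}\to\delta<1$. In both cases of Step 3,

$$\tau_n\|f(v_n)-f(w_n)\|\le\sigma_n\|v_n-w_n\|. \tag{3.5}$$

Following [15], we say that $f$ has *property (F)* if $x_n\rightharpoonup x$ and $\liminf_{n\to\infty}\|f(x_n)\|=0$ together imply $f(x)=0$.

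**Theorem 3.1.** *Let $f:H\to H$ be pseudomonotone and $\kappa$-Lipschitz continuous with property (F). Let $g:H\to H$ be pseudocontractive and $L$-Lipschitz continuous. Suppose that $\Gamma\neq\emptyset$ and*

$$0<\underline\gamma\le\gamma_n\le\mu_n\le\overline\mu<\frac1{\sqrt{1+L^2}+1},\quad\forall n\ge0. \tag{3.6}$$

*Then the sequence $\{u_n\}$ of Algorithm 3.1 converges weakly to a point of $\Gamma$.*

*Proof.* Put $A=I-g$, which is monotone, and $c=1-2\overline\mu-L^2\overline\mu^2$, which is positive by (3.6). Define

$$t_n=u_n-\mu_nAu_n,\qquad s_n=t_n+\mu_n[g(t_n)-g(u_n)],\qquad z_n=w_n+\tau_n[f(v_n)-f(w_n)].$$

Since $s_n=(1-\mu_n)u_n+\mu_ng(t_n)$, Steps 1 and 2 take the common form

$$v_n=\Big(1-\frac{\gamma_n}{\mu_n}\Big)u_n+\frac{\gamma_n}{\mu_n}s_n,\qquad u_{n+1}=(1-\alpha)v_n+\alpha z_n. \tag{3.7}$$

The Lipschitz continuity of $g$ and (3.5) give

$$\|s_n-t_n\|\le L\overline\mu\,\|u_n-t_n\|,\qquad\|z_n-w_n\|\le\sigma_n\|v_n-w_n\|. \tag{3.8}$$

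*Descent.* Let $p\in\Gamma$. Since $Ap=0$, we have $\langle Ax,x-p\rangle\ge0$ for all $x\in H$. From $u_n-s_n=\mu_n[At_n+(u_n-t_n)]$ and $u_n-t_n=\mu_nAu_n$ we get

$$\begin{aligned}\langle u_n-s_n,t_n-p\rangle&=\mu_n\big[\langle At_n,t_n-p\rangle+\mu_n\langle Au_n,u_n-p\rangle-\|u_n-t_n\|^2\big]\\&\ge-\overline\mu\,\|u_n-t_n\|^2.\end{aligned}$$

Next, $v_n-z_n=[v_n-\tau_nf(v_n)-w_n]+\tau_nf(w_n)$, so (2.4) yields

$$\langle v_n-z_n,w_n-x\rangle\ge\tau_n\langle f(w_n),w_n-x\rangle,\quad\forall x\in C. \tag{3.9}$$

For $x=p$ the right side is nonnegative, because $\langle f(p),w_n-p\rangle\ge0$ and $f$ is pseudomonotone.

Thus Lemma 2.1 applies to both halves of (3.7): to $(x,y,z)=(u_n,t_n,s_n)$ with $(\sigma,\eta)=(L\overline\mu,\overline\mu)$, and to $(x,y,z)=(v_n,w_n,z_n)$ with $(\sigma,\eta)=(\sigma_n,0)$. Adding the two estimates gives

$$\|u_{n+1}-p\|^2\le\|u_n-p\|^2-c\gamma_n\mu_n\|Au_n\|^2-\alpha(1-\sigma_n^2)\|v_n-w_n\|^2. \tag{3.10}$$

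Here $\gamma_n\mu_n\ge\underline\gamma^2$ and $1-\sigma_n^2\to1-\delta^2>0$. So $\|u_n-p\|$ is eventually nonincreasing and therefore converges. In particular $\{u_n\}$ is bounded, and (3.10) forces $Au_n\to0$ and $v_n-w_n\to0$. Then $u_n-t_n\to0$, and (3.8) and (3.7) give

$$v_n-z_n\to0,\qquad u_n-v_n\to0,\qquad u_n-w_n\to0.$$

*Weak cluster points lie in $\Gamma$.* Let $u_n\rightharpoonup q$ along a subsequence, to which $n$ is restricted in this part. Then $w_n\rightharpoonup q$, so $q\in C$.

For every $x\in H$ we have $\langle Ax,x-u_n\rangle\ge\langle Au_n,x-u_n\rangle\to0$, so $\langle Ax,x-q\rangle\ge0$. By Lemma 2.2, $\langle Aq,x-q\rangle\ge0$ for all $x\in H$. Taking $x=q-Aq$ gives $Aq=0$, that is, $q\in Fix(g)$.

If $f(q)=0$, then $q\in Sol(f,C)$. Otherwise, by (F), $\|f(w_n)\|$ is bounded away from zero for large $n$. Fix $x\in C$ and, for these $n$, set

$$\epsilon_n=\frac{\langle v_n-z_n,w_n-x\rangle}{\tau_n},\qquad x_n=x+\epsilon_n\frac{f(w_n)}{\|f(w_n)\|^2}.$$

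Then $\epsilon_n\to0$, so $x_n\to x$. Inequality (3.9) says precisely that $\langle f(w_n),x_n-w_n\rangle\ge0$. By pseudomonotonicity, $\langle f(x_n),x_n-w_n\rangle\ge0$. Since $f(x_n)\to f(x)$ and $x_n-w_n\rightharpoonup x-q$, we obtain $\langle f(x),x-q\rangle\ge0$. Lemma 2.2 now gives $q\in Sol(f,C)$.

*Convergence.* We finish with Opial's argument [10]. Any two weak cluster points $q,q'$ of $\{u_n\}$ lie in $\Gamma$, so the whole sequence

$$2\langle u_n,q-q'\rangle=\|u_n-q'\|^2-\|u_n-q\|^2+\|q\|^2-\|q'\|^2$$

converges. Computing its limit along the two subsequences gives $\langle q,q-q'\rangle=\langle q',q-q'\rangle$, so $q=q'$. The bounded sequence $\{u_n\}$ therefore has exactly one weak cluster point, and it converges weakly to this point of $\Gamma$. □

**Remark 3.2.** Theorem 3.1 contains [15, Theorem 3.1], which assumes $u_0\in C$ and $\underline\gamma<\gamma_n<\overline\gamma<\mu_n<\overline\mu$. No gap between $\gamma_n$ and $\mu_n$ is needed here.

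**Remark 3.3.** The proof compares with earlier arguments as follows.

(i) The two estimates added in (3.10) are known separately. The first is Ishikawa's inequality [6], usually derived by combining three identities for the norm of a convex combination; see [8, Lemmas 2.5 and 2.6]. The second is obtained in [2] by another computation. Here both are cases of Lemma 2.1, which replaces Lemma 2.1 and formulas (3.14)–(3.22) of [15]. Since (3.10) controls $u_n-g(u_n)$ directly, the additional estimate of this residual in [15] is also unnecessary.

(ii) In [2, 13, 15], one first proves a lower limit inequality and then selects tolerances and indices to perturb the test point. An explicit perturbation, still preceded by the lower limit inequality and a case distinction, appears in [14, proof of Theorem 4.1]. Here the perturbation is supplied by (3.9), which was already needed for descent. The demiclosedness of $I-g$ comes from the same Lemma 2.2 as the variational inequality.

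Taking $g=I$, or $f=0$ and $C=H$, gives the two corollaries of [15].

**Corollary 3.1.** *Let $f:H\to H$ be pseudomonotone and Lipschitz continuous with property (F), and let $Sol(f,C)\ne\emptyset$. Then the sequence $\{u_n\}$ generated by Steps 2 and 3 of Algorithm 3.1 with $v_n=u_n$ converges weakly to a point of $Sol(f,C)$.*

**Corollary 3.2.** *Let $g:H\to H$ be pseudocontractive and $L$-Lipschitz continuous with $Fix(g)\ne\emptyset$, and let (3.6) hold. Then the sequence (1.3) converges weakly to a point of $Fix(g)$.*

## 4. Application to dynamic user equilibria

The application in [15] needs only Corollary 3.1. For a traffic network with finite path set $\mathcal P$, take $H=(L^2[t_0,t_1])^{|\mathcal P|}$. Let $\Lambda\subset H$ be the closed convex set of nonnegative departure rates that meet the prescribed origin–destination demands, and let $\Psi$ be the effective delay operator. Dynamic user equilibria are described by the variational inequality (1.1) with $f=\Psi$ and $C=\Lambda$; see [5].

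Suppose that this inequality has a solution, and that $\Psi$ extends to a pseudomonotone Lipschitz operator on $H$ with property (F). Then the iteration of Corollary 3.1, applied to the extension, converges weakly to a solution.

## References

[1] Alves, M. M.; Marcavillaca, R. T. On inexact relative-error hybrid proximal extragradient, forward-backward and Tseng's modified forward-backward methods with inertial effects. arXiv:1812.02138.

[2] Boţ, R. I.; Csetnek, E. R.; Vuong, P. T. The forward-backward-forward method from continuous and discrete perspective for pseudo-monotone variational inequalities in Hilbert spaces. *Eur. J. Oper. Res.* **287** (2020), 49–60.

[3] Browder, F. E.; Petryshyn, W. V. Construction of fixed points of nonlinear mappings in Hilbert space. *J. Math. Anal. Appl.* **20** (1967), 197–228.

[4] Ceng, L. C.; Teboulle, M.; Yao, J. C. Weak convergence of an iterative method for pseudomonotone variational inequalities and fixed-point problems. *J. Optim. Theory Appl.* **146** (2010), 19–31.

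[5] Friesz, T. L.; Han, K. The mathematical foundations of dynamic user equilibrium. *Transp. Res. Part B* **126** (2019), 309–328.

[6] Ishikawa, S. Fixed points by a new iteration method. *Proc. Amer. Math. Soc.* **44** (1974), 147–150.

[7] Korpelevich, G. M. The extragradient method for finding saddle points and other problems. *Ekonom. i Mat. Metody* **12** (1976), 747–756.

[8] Leuştean, L.; Radu, V.; Sipoş, A. Quantitative results on the Ishikawa iteration of Lipschitz pseudo-contractions. arXiv:1608.05969.

[9] Minty, G. J. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* **29** (1962), 341–346.

[10] Opial, Z. Weak convergence of the sequence of successive approximations for nonexpansive mappings. *Bull. Amer. Math. Soc.* **73** (1967), 591–597.

[11] Solodov, M. V.; Svaiter, B. F. A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator. *Set-Valued Anal.* **7** (1999), 323–345.

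[12] Tseng, P. A modified forward-backward splitting method for maximal monotone mappings. *SIAM J. Control Optim.* **38** (2000), 431–446.

[13] Vuong, P. T. On the weak convergence of the extragradient method for solving pseudomonotone variational inequalities. *J. Optim. Theory Appl.* **176** (2018), 399–409.

[14] Wang, M.; Liu, H.; Yang, J. A reconsideration of quasimonotone variational inequality problems. arXiv:2506.09389.

[15] Yao, Y.; Shahzad, N.; Yao, J. C. Convergence of Tseng-type self-adaptive algorithms for variational inequalities and fixed point problems. *Carpathian J. Math.* **37** (2021), 541–550.

[16] Zhou, H. Strong convergence of an explicit iterative algorithm for continuous pseudocontractions in Banach spaces. *Nonlinear Anal.* **70** (2009), 4039–4046.
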